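# Optimal Stability Guarantees for Feature Attributions with Nonlinear Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature attribution is stable if revealing more features leaves its prediction unchanged. The Multiplicative Smoothing (MuS) of Xue, Alur and Wong certifies stability by averaging a classifier over masks that keep each feature with probability $\lambda$. It has Lipschitz constant $\lambda$ and certifies a radius of at most $1/(2\lambda)$, however many masks are used. We remove this ceiling by aggregating the same kind of queries nonlinearly. We find the exact optimal Lipschitz constant of a reweighted average, with the MuS theorem as the case of no reweighting. With $q$ masks and $\kappa=\ln\frac1{1-\lambda}$, we attain the asymptotically optimal constant $(1+o(1))\kappa/\ln(\lambda q)$ in almost linear time. For independent masks, we determine exactly which radii any classifier can guarantee at a given confidence. Finally, we show that input-dependent masks certify radius $(1-o(1))\ln q/\kappa$ with $q$ queries, which is optimal and twice what a Lipschitz bound can give.

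## 1 Introduction

Feature attributions explain a prediction by selecting the input features that support it. Such a selection is hard to trust if showing the model one more feature changes its answer. Xue, Alur and Wong [1] formalized this concern as *stability* and gave a way to certify it for any classifier. Their method, MuS, averages the classifier over random masks that keep each feature with probability $\lambda$. Their main theorem states that this average is $\lambda$-Lipschitz under masking. A confidence gap $\Delta$ then yields the stability radius $\Delta/(2\lambda)$.

These radii are small. For instance, at $\lambda=1/4$ the classifier loses three quarters of its input, yet a gap of $0.99$ certifies only one added feature. Jin et al. [2] identify this as a central limitation and turn to guarantees that hold for most perturbations. Tight analyses of independent masking [3, 4] keep the worst-case guarantee, but in this example they certify only two added features.

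In this paper, we keep the worst-case guarantee and change how the masked predictions are combined. In the same example we certify sixteen added features, and we prove that seventeen is impossible. The closest earlier idea comes from differential privacy, where Steinke and Steinke [5] aggregate evaluations on overlapping subsets through a minimum hitting set. Their accuracy analysis needs every evaluation to be accurate, and they leave efficient aggregation open. Our contributions are the following.

- We determine, for every mask distribution, the smallest Lipschitz constant attainable when the weight of each mask may grow by a factor $K$ (Theorem 3.2). The case $K=1$ is the main theorem of [1].
- We construct $q$ masks and an exact, almost linear time aggregation rule with Lipschitz constant $(1+o(1))\kappa/\ln(\lambda q)$ (Theorem 3.5). The leading constant is optimal, even among adaptive procedures (Theorem 4.4).
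- We characterize the radii that can be guaranteed at each confidence gap under independent masking (Theorem 4.2). We also attain the asymptotically optimal radius for a given number of queries (Theorem 4.3).

## 2 Overview

Section 2.1 recalls the setting of [1]. Section 2.2 explains why a sharper analysis of the average cannot help much, and Section 2.3 previews what other aggregation rules achieve.

### 2.1 Explainable Models and Their Stability

Let $\mathcal X=\mathbb R^n$. We identify a mask $s\in\{0,1\}^n$ with the set of features that it keeps. We write $x\odot s$ for the coordinate-wise product, and $x_{-T}$ for $x$ with the coordinates in $T$ set to zero. Throughout,
$$0<\lambda<1,\qquad p=1-\lambda,\qquad \kappa=\ln(1/p).$$
The distribution $\mathcal B^n(\lambda)$ keeps each feature independently with probability $\lambda$.

A base classifier $h:\mathcal X\to[0,1]^m$ returns class probabilities. A smoothed classifier $f:\mathcal X\to[0,1]^m$ returns class scores, which a softmax can normalize without changing any prediction. The prediction is the largest coordinate, with ties broken by index, and $\cong$ denotes equality of predictions. We write $\operatorname{gap}(y)$ for the difference between the two largest coordinates of $y$. An *explainable model* $\langle f,\varphi\rangle$ pairs $f$ with an attribution method $\varphi:\mathcal X\to\{0,1\}^n$.

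**Definition 2.1** ([1]). The model $\langle f,\varphi\rangle$ is *consistent* at $x$ if $f(x)\cong f(x\odot\varphi(x))$. It is *incrementally stable* at $x$ with radius $r$ if $f(x\odot\alpha)\cong f(x\odot\varphi(x))$ whenever $\alpha\supseteq\varphi(x)$ and $|\alpha\setminus\varphi(x)|\le r$. It is *decrementally stable* with radius $r$ if the same holds whenever $\alpha\supseteq\varphi(x)$ and $n-|\alpha|\le r$.

### 2.2 Averaging Limits the Radius

For a mask distribution $\mathcal D$, the MuS classifier is
$$\mu(x)=\mathbb E_{s\sim\mathcal D}\,h(x\odot s).$$
If every feature is kept with probability $\lambda$, then each coordinate of $\alpha\mapsto\mu(x\odot\alpha)$ is $\lambda$-Lipschitz in the $\ell^1$ norm [1]. This uses only the marginals of $\mathcal D$. We use instead its *survival function*
$$\sigma(t)=\min_{|T|=t}\ \Pr_{s\sim\mathcal D}[s\cap T=\emptyset],\qquad 0\le t\le n.$$

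**Proposition 2.2.** *Suppose that $\mathcal D=\mathcal B^n(\lambda)$, or that every mask of $\mathcal D$ keeps at least $\lambda n$ features. Then $\sigma(t)\le p^t$. For every integer $t$ with $(\ln 2)/\kappa<t\le n$, there are a base classifier and an explanation at which $\mu$ has gap $1$ but is not incrementally stable with radius $t$.*

*Proof.* In the first case $\sigma(t)=p^t$. In the second, $t$ features drawn uniformly with replacement miss any given mask with probability at most $p^t$, so $\sigma(t)\le p^t$. Let $T$ attain $\sigma(t)$. Let $h$ give probability one to class 1 on inputs that vanish on $T$, and to class 2 elsewhere. Then $\mu_1(\mathbf 1_{-T})=1$, while $\mu_1(\mathbf 1)\le p^t<1/2$. ∎

Thus a larger incremental radius requires changing some predictions of $\mu$. Our constructions preserve those made with sufficiently high confidence.

### 2.3 Nonlinear Aggregation Lifts the Limit

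**Remark 2.3** (Sketch of main results). Let $\mathcal D=\mathcal B^n(\lambda)$ and fix a target gap $\Delta\in(0,1)$. Wherever $\mu$ has gap at least $\Delta$, each method below returns the prediction of $\mu$ and certifies every radius below the listed value.

| Method | Incremental | Decremental |
|---|---|---|
| MuS [1] | $\frac{\Delta}{2\lambda}$ | $\frac{\Delta}{2\lambda}$ |
| Tight analysis of $\mu$ (two-class form of [3, 4]) | $\frac1\kappa\ln(1+\Delta)$ | $\frac1\kappa\ln\frac1{1-\Delta}$ |
| Reweighted smoothing (Proposition 3.4) | $\frac1{2\kappa}\ln\frac1{1-\Delta}$ | $\frac1{2\kappa}\ln\frac1{1-\Delta}$ |
| Theorem 4.2, equal radii | $\frac1\kappa\operatorname{artanh}\Delta$ | $\frac1\kappa\operatorname{artanh}\Delta$ |
| Theorem 4.2, largest incremental radius | $\frac1\kappa\ln\frac1{1-\Delta}$ | $\frac1\kappa\ln(1+\Delta)$ |

The incremental radii in the first two rows stay bounded as $\Delta\to1$, and ours do not. Our classifiers depend on the target $\Delta$. At inputs of much lower confidence, their certificates can be smaller than those of MuS.

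## 3 Reweighted Smoothing for Optimal Lipschitz Constants

We define reweighted smoothing in Section 3.1 and give its Lipschitz constant and stability radii in Section 3.2. Section 3.3 gives a version that is evaluated exactly in almost linear time. All theorems are proved in Appendix A.

### 3.1 Technical Overview of Reweighting

A small Lipschitz constant is useful only if the smoothed classifier remains tied to $h$. We therefore require that it still be an average of the values that MuS averages, with controlled weights. As in [1], we treat one class at a time.

**Definition 3.1.** Let $h:\mathcal X\to[0,1]$ and $K\ge1$. A function $f$ is a *$K$-reweighted smoothing* of $h$ over $\mathcal D$ if, for each $x$, there is a distribution $\mathcal W_x$ with $\mathcal W_x(s)\le K\mathcal D(s)$ for all $s$ and $f(x)=\mathbb E_{s\sim\mathcal W_x}h(x\odot s)$.

For $K=1$ this forces $f=\mu$. In general, $f(x)$ lies between the smallest and largest masked values, and
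$$1-K(1-\mu(x))\le f(x)\le K\mu(x). \tag{1}$$

The idea of our construction is to discount any evidence that disappears once a few features are hidden. Define
$$L(\mathcal D,K)=\max_{1\le t\le n}\frac{\max\{0,\,1-K\sigma(t)\}}{t}. \tag{2}$$
For a set $A$ of masks in the support of $\mathcal D$, let
$$\Phi(A)=\min\Big\{1,\ \min_{T\subseteq[n]}\Big(L(\mathcal D,K)\,|T|+K\Pr_{s\sim\mathcal D}[s\in A,\ s\cap T=\emptyset]\Big)\Big\}. \tag{3}$$
Here we pay $L(\mathcal D,K)$ for each hidden feature, and $K$ times the mass of the evidence that remains. We extend $\Phi$ to real values by the Choquet integral
$$f(x)=\int_0^1\Phi\big(\{s:h(x\odot s)>c\}\big)\,dc. \tag{4}$$
Set $g(x,\alpha)=f(x\odot\alpha)$. Then $g(x,\alpha)=g(x\odot\alpha,\mathbf 1)$, which is the *masking equivalence* required in [1].

### 3.2 Certifying Stability with Reweighted Classifiers

**Theorem 3.2** (Optimal Lipschitz constant). *Let $\mathcal D$ be any distribution on $\{0,1\}^n$, let $K\ge1$, and let $L=L(\mathcal D,K)$.*

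1. *For every $h:\mathcal X\to[0,1]$, the function (4) is a $K$-reweighted smoothing, and $g(x,\cdot)$ is $L$-Lipschitz in the $\ell^1$ norm for every $x$.*
2. *There is an $h$ for which no $K$-reweighted smoothing has a smaller Lipschitz constant.*
3. *Suppose every feature is kept with probability $\lambda$. Then $L\le\lambda$, with equality for $K=1$. For $K>1$ the inequality is strict, unless $1/\lambda$ is an integer and some $1/\lambda$ features meet every mask.*

The theorem assumes nothing about $h$ or about independence. It yields radii as follows.

**Theorem 3.3** (Stability). *Let $f_1,\dots,f_m$ be $K$-reweighted smoothings of $h_1,\dots,h_m$ that are $L$-Lipschitz under masking. For any $\varphi$ and $x$, the model $\langle f,\varphi\rangle$ is incrementally stable at $x$ with every radius*
$$r<\frac{\operatorname{gap}f(x\odot\varphi(x))}{2L}.$$
*If it is consistent at $x$, it is decrementally stable with every radius $r<\operatorname{gap}f(x)/(2L)$. Moreover, if $\operatorname{gap}\mu(z)\ge\Delta>1-1/K$, then*
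$$f(z)\cong\mu(z)\qquad\text{and}\qquad\operatorname{gap}f(z)\ge1-K(1-\Delta).$$

Reweighting can shrink the gap, so we must check that the radius improves.

**Proposition 3.4.** *Let $\mathcal D=\mathcal B^n(\lambda)$. For an integer $j\ge0$, put $K_j=p^{-j}/(1+\lambda j)$. Then $K_j\ge1$ and*
$$L(\mathcal D,K_j)\le\frac{\lambda}{1+\lambda j}.$$
*For $\Delta\in(0,1)$ and $j=\lfloor\frac1\kappa\ln\frac1{1-\Delta}\rfloor$, Theorem 3.3 certifies every radius below $\frac1{2\kappa}\ln\frac1{1-\Delta}$ wherever $\mu$ has gap at least $\Delta$.*

*Proof.* Bernoulli's inequality $p^k\ge1-\lambda k$ holds for every integer $k$. Taking $k=-j$ gives $K_j\ge1$. Taking $k=t-j$ gives
$$1-K_jp^t=\frac{1+\lambda j-p^{t-j}}{1+\lambda j}\le\frac{\lambda t}{1+\lambda j}.$$
Now write $1-\Delta=p^{j+\theta}$ with $0\le\theta<1$. Convexity gives $p^\theta\le1-\lambda\theta$, so
$$\big(1-K_j(1-\Delta)\big)\frac{1+\lambda j}{2\lambda}=\frac{1+\lambda j-p^\theta}{2\lambda}\ge\frac{j+\theta}{2}>0.\qquad∎$$

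In particular, the restriction $\lambda\le1/2$ that MuS needs for a nontrivial certificate disappears.

### 3.3 Exploiting Tree Structure

Formula (3) minimizes over sets of features, and for large $K$ it computes a minimum hitting set. We avoid this search by placing the masks at the leaves of a tree, where each level fixes the mask on one small group of features.

Consider a game on this tree. At each level, one player pays to hide some features of the current group. The other then picks a branch that avoids them, aiming to reach a mask in $A$. The least payment that stops the second player can be smaller than the hitting number of $A$, because the first player sees the earlier moves. However, it still changes by at most one per feature, and backward induction computes it. We build a tree of nearly minimum size on which this payment is large when $A$ contains every mask.

**Theorem 3.5** (Efficient smoothing). *Fix $\lambda_0<1$. Let $\lambda\le\lambda_0$, let $v=\ln(\lambda q)$ be sufficiently large, and let $n\ge v^2/\lambda$. There is a deterministic construction of a list of at most $q$ masks, with uniform distribution $\mathcal D$, such that the following hold.*

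1. *Every mask keeps at least $\lambda n$ features, and all features are kept with the same probability $\lambda(1+O(v^{-1/4}))$.*
2. *Every $h:\mathcal X\to[0,1]$ has a $q$-reweighted smoothing $f$ over $\mathcal D$ with Lipschitz constant*
$$L\le\frac{\kappa}{v-O(v^{3/4}\log v)}.$$
3. *The construction, and the exact computation of $f(x)$ from the values $h(x\odot s)$, take $O(q\log q)+q\,e^{O(v^{3/4})}=q^{1+o(1)}$ operations, apart from writing out the masks.*

*The implied constants and the threshold on $v$ depend only on $\lambda_0$.*

For fixed $\lambda$ and $\delta=1-\Delta\to0$, take $q=\lfloor1/(\delta\ln(1/\delta))\rfloor$. Theorem 3.3 then certifies radius $(1-o(1))\ln(1/\delta)/(2\kappa)$ wherever the average over this list has gap at least $\Delta$. This matches Proposition 3.4 to leading order, with a number of masks that does not depend on $n$.

## 4 Optimal Radii Beyond Lipschitz Constants

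A Lipschitz bound treats additions and removals alike, while each stability property concerns only one of them. We use this distinction to find the best radii at a given gap (Section 4.1) and with a given number of queries (Sections 4.2 and 4.3).

**Definition 4.1.** A classifier $f$ *holds class $a$ at $z$ with radii* $(r_{\rm inc},r_{\rm dec})$ if it predicts $a$ at

- every $z'$ such that $z'_{-T}=z$ for some $|T|\le r_{\rm inc}$, and
- every $z_{-T}$ with $|T|\le r_{\rm dec}$.

At $z=x\odot\varphi(x)$ this gives incremental stability. At $z=x$, together with consistency, it gives decremental stability. In this section the radii are nonnegative integers and $R=r_{\rm inc}+r_{\rm dec}$.

### 4.1 Characterizing the Attainable Radii

**Theorem 4.2** (Attainable radii). *Let $\mathcal D=\mathcal B^n(\lambda)$, $0<\Delta<1$, $m\ge2$, and $n\ge2\max\{r_{\rm inc},r_{\rm dec}\}$. The following are equivalent.*

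1. *For every $h$, some classifier holds the prediction of $\mu(z)$ with radii $(r_{\rm inc},r_{\rm dec})$ at every $z$ where $\operatorname{gap}\mu(z)\ge\Delta$.*
2. *The radii satisfy*
$$\max\{r_{\rm inc},r_{\rm dec}\}<\frac1\kappa\ln\frac1{1-\Delta},\qquad r_{\rm inc}+r_{\rm dec}<\frac1\kappa\ln\frac{1+\Delta}{1-\Delta}. \tag{5}$$

*When these hold, the classifier needs to evaluate $h$ only on masked copies of its input.*

The region (5) is a pentagon. The tight certificate for $\mu$ reaches the corner that favors removals. The theorem attains every integer point of the region, for all classes at once.

### 4.2 Exploiting Input-Dependent Masks

The classifier of Theorem 4.2 uses exact averages over $2^n$ masks. To use few queries, we arrange for nearby inputs to share their masks.

The *seed* is an infinite sequence of independent samples from $\mathcal B^n(\lambda)$. For $S\subseteq[n]$, let $\pi(S)$ be its first term contained in $S$. Almost surely the seed contains the empty mask, so that $\pi$ is defined everywhere, and we consider only such seeds. Put
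$$\mathcal Q_j(z)=\{z\odot\pi(\operatorname{supp}z_{-T}):|T|\le j\}.$$
Although $T$ has up to $(n+1)^j$ values, $\mathcal Q_j(z)$ is typically much smaller. We say that $z$ *passes with class $a$* if $h$ predicts $a$ on all of $\mathcal Q_R(z)$.

**Theorem 4.3** (Few queries). *Let $\eta\in(0,1)$, $N=\sum_{j\le R}\binom nj$, and*
$$q=\big\lceil p^{-R}\ln(N^2/\eta)\big\rceil.$$
*Each seed defines a deterministic classifier $f$, which evaluates $h$ only on masked copies of its input, with the following properties.*

1. *For every seed, if $z$ passes with class $a$, then $f$ holds $a$ at $z$ with radii $(r_{\rm inc},r_{\rm dec})$.*
2. *For each $z$, with probability at least $1-\eta$, testing whether $z$ passes takes at most $q$ queries, and computing $f(z)$ takes at most $\lceil\log_2m\rceil(4q\ln N+1)$ queries.*
3. *If $h(z\odot s)$ predicts $a$ with probability at least $1-\varepsilon$ over $s\sim\mathcal B^n(\lambda)$, then $z$ passes with class $a$ with probability at least $1-\eta-q\varepsilon$.*

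The seed affects the cost and whether a certificate is issued, but every issued certificate is correct. The event used for part 2 depends only on $\operatorname{supp}z$. Hence, taking $\eta=2^{-n-1}$, a single seed meets the query bounds at all inputs, with $q=O(np^{-R})$. If $\operatorname{gap}\mu(z)\ge\Delta$, Markov's inequality allows $\varepsilon=2(1-\Delta)$ in part 3.

### 4.3 Limits of Black-Box Smoothing

A *$(q,\lambda)$-procedure* is a deterministic, possibly adaptive algorithm that evaluates $h$ only on masked copies of its input. On the input $\mathbf 1$, it must make between $1$ and $q$ queries, each keeping at least $\lambda n$ features.

**Theorem 4.4** (Lower bounds). *Let $\tau=\frac1\kappa\ln\max\{\lambda q,1\}+\frac1\lambda+1$.*

1. *Suppose a $(q,\lambda)$-procedure computes a score that equals $c$ whenever all its queries return $c$. Then for some $h$, the Lipschitz constant of the score is at least $1/\tau$.*
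2. *Suppose a $(q,\lambda)$-procedure certifies class $a$ with radii $(r_{\rm inc},r_{\rm dec})$ whenever all its queries give probability one to $a$. If for every $h$ some classifier satisfies all these certificates, then $R<\tau$.*

For $\lambda\le\lambda_0$ we have $\kappa\tau=v+O(1)$. Thus Theorem 3.5 is optimal, including its leading constant.

For the radii, fix $\lambda$, $m$ and $\eta$, and let the query budget $q$ grow with $\ln\ln n=o(\ln q)$ and $\ln q=o(n)$. Theorem 4.3 uses $p^{-R}(R\log n)^{O(1)}$ queries, so it attains
$$r_{\rm inc}+r_{\rm dec}=(1-o(1))\frac{\ln q}{\kappa},$$
divided between the two radii in any way. Running it with $\lambda+\sqrt{(\ln q)/n}$ in place of $\lambda$ does not change this rate. By Hoeffding's inequality, the first $q$ terms of the seed then all keep at least $\lambda n$ features, except with probability $1/q$. Part 2 therefore shows that the rate is optimal. By part 1, a radius of the form $\operatorname{gap}/(2L)$ is at most $\tau/2$, which is asymptotically half as large.

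## 5 Numerical Evaluations

We evaluate our formulas at the parameter sizes used in [1]. The values are exact. We have not run experiments on trained models.

**(E1) How much does reweighting help with at most 64 masks?** Take $n=64$ and pair the features into $32$ blocks. Split the blocks into $P$ parts, each identified with $\mathbb F_2^d$. A mask is an affine hyperplane in one part, so $\lambda=1/(2P)$ and $q=P(2^{d+1}-2)$.

For $1\le j\le d+1$, any $j$ blocks in a part are avoided by at least $2^{d+1-j}-1$ of its hyperplanes, with equality for affinely independent blocks. These counts are convex in $j$, so $\sigma(t)$ is attained by spreading $t$ blocks evenly over the parts. Formula (2) gives the following values of $1/L$.

| $\lambda$ | $(P,d)$ | $q$ | $K=1$ (MuS) | $K=2$ | $K=4$ | $K=q$ |
|---|---|---|---|---|---|---|
| $1/2$ | $(1,5)$ | 62 | 2 | $31/8$ | $124/25$ | 6 |
| $1/4$ | $(2,4)$ | 60 | 4 | $15/2$ | $120/13$ | 10 |
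| $1/8$ | $(4,3)$ | 56 | 8 | 14 | 16 | 16 |

**(E2) How large are the optimal radii?** For independent masks with $\lambda=1/4$, the integer pairs $(r_{\rm inc},r_{\rm dec})$ are as follows.

| $\Delta$ | MuS | Tight analysis of $\mu$ | Theorem 4.2, equal radii | Theorem 4.2, largest $r_{\rm inc}$ |
|---|---|---|---|---|
| $0.9$ | $(1,1)$ | $(2,8)$ | $(5,5)$ | $(8,2)$ |
| $0.99$ | $(1,1)$ | $(2,16)$ | $(9,9)$ | $(16,2)$ |

## 6 Related Works

Stability and MuS are due to Xue et al. [1], and a probabilistic relaxation is studied in [2]. Masking also underlies certificates against sparse attacks [6, 7]. One-sided certificates for independent deletions appear in [3, 4], where [4] also uses thresholds to trade radii between classes. These certificates concern averages or votes. Comparing two candidate predictions after removing both suspect sets, as we do in Section 4, is the double-masking idea of PatchCleanser [8].

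In differential privacy, the shifted inverse mechanism [9, 10] counts the records that must be removed to change a value. Steinke and Steinke [5] combine it with covering designs. For large $K$, formula (3) reduces to their hitting-set statistic, rescaled. If running time is ignored, the rate $\kappa/\ln q$ for fixed $\lambda$ already follows from that statistic, and Theorem 4.4 adapts their lower-bound argument. They ask for efficient generation and aggregation in their Open Problem 6.1. Theorem 3.5 achieves both in our setting by replacing the hitting number with a game value. Later work treats monotone statistics [11] and vector-valued functions [12].

We also use several classical tools. Formula (3) is a Lipschitz envelope in the manner of McShane [13]. Building near-optimal set families from greedy families on small groups follows [14, 15]. The map $\pi$ is correlated sampling [16]. The elimination argument in Theorem 4.3 is in the spirit of decision trees built from certificates [17, 18]. To our knowledge, the exact constant (2), the game-based aggregation, the region (5), and the query-optimal radii are new.

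## 7 Conclusion

The $1/(2\lambda)$ ceiling on stability certificates can be removed by changing how masked predictions are aggregated. We determined the optimal Lipschitz constant of reweighted smoothing and attained the optimal dependence on the number of masks in almost linear time. We also determined the optimal radii, exactly in terms of confidence and asymptotically in terms of queries. Among our constructions, only Theorem 3.5 has a polynomial bound on running time. It remains open whether the further factor of two in Theorem 4.3 can be obtained in time polynomial in $q$ and $n$.

## References

[1] A. Xue, R. Alur, E. Wong. Stability guarantees for feature attributions with multiplicative smoothing. NeurIPS 2023. arXiv:2307.05902.

[2] H. Jin, A. Xue, W. You, S. Goel, E. Wong. Probabilistic stability guarantees for feature attributions. arXiv:2504.13787.

[3] A. Bojchevski, J. Gasteiger, S. Günnemann. Efficient robustness certificates for discrete data: Sparsity-aware randomized smoothing for graphs, images and more. ICML 2020.

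[4] Z. Huang, N. G. Marchant, K. Lucas, L. Bauer, O. Ohrimenko, B. I. P. Rubinstein. RS-Del: Edit distance robustness certificates for sequence classifiers via randomized deletion. NeurIPS 2023.

[5] G. F. Steinke, T. Steinke. Privately estimating black-box statistics. COLT 2026. arXiv:2510.00322.

[6] A. Levine, S. Feizi. Robustness certificates for sparse adversarial attacks by randomized ablation. AAAI 2020.

[7] Z. Hammoudeh, D. Lowd. Provable robustness against a union of $\ell_0$ adversarial attacks. arXiv:2302.11628.

[8] C. Xiang, S. Mahloujifar, P. Mittal. PatchCleanser: Certifiably robust defense against adversarial patches for any image classifier. USENIX Security 2022.

[9] J. Fang, W. Dong, K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS 2022.

[10] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268.

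[11] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.

[12] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.

[13] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc., 1934.

[14] M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.

[15] F. V. Fomin, S. Gaspers, D. Lokshtanov, S. Saurabh. Exact algorithms via monotone local search. STOC 2016.

[16] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.

[17] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Information and Computation, 1989.

[18] S. Jukna, A. Razborov, P. Savický, I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. Computational Complexity, 1999.

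## A Proofs of Main Results

### A.1 Proof of Theorem 3.2

We first isolate the properties of $\Phi$ that are needed.

**Lemma A.1.** *Let $\Phi$ map subsets of the support of $\mathcal D$ to $[0,1]$. Suppose that*

- *(a) $1-K(1-\mathcal D(A))\le\Phi(A)\le K\mathcal D(A)$ for all $A$, and*
- *(b) $|\Phi(A)-\Phi(A')|\le L$ whenever some feature belongs to every mask in $A\triangle A'$.*

*Then (4) is a $K$-reweighted smoothing, and $g(x,\cdot)$ is $L$-Lipschitz.*

*Proof.* Fix $x$, and let $y_s=h(x\odot s)$ and $A_c=\{s:y_s>c\}$. Form $\mathcal W^+$ by assigning mass $K\mathcal D(s)$ to masks in decreasing order of $y_s$, stopping when the total reaches one. The last mask may receive partial mass. Form $\mathcal W^-$ in the same way, in increasing order. Then
$$\mathcal W^+(A_c)=\min\{1,K\mathcal D(A_c)\},\qquad \mathcal W^-(A_c)=\max\{0,1-K(1-\mathcal D(A_c))\}.$$
Integrating (a) over $c$ gives $\mathbb E_{\mathcal W^-}y\le f(x)\le\mathbb E_{\mathcal W^+}y$. A suitable mixture of $\mathcal W^-$ and $\mathcal W^+$ is the required $\mathcal W_x$.

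Suppose $\alpha$ and $\alpha'$ differ only at feature $i$. Then $x\odot\alpha\odot s=x\odot\alpha'\odot s$ whenever $i\notin s$. By (b), the integrands defining $g(x,\alpha)$ and $g(x,\alpha')$ differ by at most $L$. The triangle inequality handles general pairs. ∎

*Part 1.* We verify the lemma for (3). Taking $T=\emptyset$ gives the upper bound in (a). By (2) and $K\ge1$, we have $Lt+K\sigma(t)\ge1$ for $0\le t\le n$. Thus, for every $T$,
$$L|T|+K\Pr[s\in A,\ s\cap T=\emptyset]\ge L|T|+K\sigma(|T|)-K(1-\mathcal D(A))\ge1-K(1-\mathcal D(A)).$$
This gives the lower bound in (a).

For (b), suppose every mask in $A\triangle A'$ contains $i$. A mask of $A'$ that avoids $T\cup\{i\}$ is a mask of $A$ that avoids $T$. Replacing $T$ by $T\cup\{i\}$ therefore gives $\Phi(A')\le\Phi(A)+L$. The reverse inequality is symmetric.

*Part 2.* Assume $L>0$. Let $t$ attain (2), and let $T$ attain $\sigma(t)$. Let $h(z)=1$ if $z$ vanishes on $T$, and $h(z)=0$ otherwise. Every $K$-reweighted smoothing has $f(\mathbf 1_{-T})=1$ and, by (1), $f(\mathbf 1)\le K\sigma(t)$. These masks are at distance $t$, so the Lipschitz constant is at least $L$.

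*Part 3.* The union bound gives $1-K\sigma(t)\le1-\sigma(t)\le\lambda t$. Both are equalities when $K=t=1$. If $K>1$, equality throughout forces $\sigma(t)=0$ and $\lambda t=1$. ∎

### A.2 Proof of Theorem 3.3

Changing $r$ coordinates of the mask changes the difference of two class scores by at most $2Lr$. The top class therefore stays strictly on top while $2Lr$ is below the gap. Applying this at $\alpha=\varphi(x)$ gives incremental stability. Applying it at $\alpha=\mathbf 1$ and using consistency gives decremental stability.

If $\mu(z)$ predicts $a$ with gap at least $\Delta$, then (1) gives, for every $b\ne a$,
$$f_a(z)-f_b(z)\ge1-K\big(1-\mu_a(z)+\mu_b(z)\big)\ge1-K(1-\Delta)>0.\qquad∎$$

### A.3 Proof of Theorem 3.5

For nonnegative integers with $k+t\le M$, write
$$Q(M,k,t)=\binom Mk\Big/\binom{M-t}k.$$
A uniform $k$-subset of $[M]$ avoids a given $t$-subset with probability $1/Q(M,k,t)$.

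**Lemma A.2.** *Let $k+t\le M$ and $B\ge1$. There is a list of at most $(B+1)^{3\lceil M/B\rceil}Q(M,k,t)$ subsets of $[M]$, each of size $k$, and a function $\rho$ from sublists to $\{0,\dots,t+1\}$, such that:*

1. *$\rho$ is $0$ on the empty sublist and $t+1$ on the whole list;*
2. *$|\rho(A)-\rho(A')|\le1$ whenever some element belongs to every member of $A\triangle A'$;*
3. *the list is built in $\operatorname{poly}(M)2^{O(B)}$ operations per member, and $\rho(A)$ is updated within the same bound when a member is added to $A$.*

*Proof.* **The tree.** For an ordered set $U$ of size $N\ge k+t$, we define a tree $\mathcal T(U,k,t)$ recursively. If $N=0$, it is a single leaf. Otherwise, let $\Gamma$ consist of the first $b=\min\{B,N\}$ elements of $U$. Consider each integer $j$ in the nonempty range
$$\max\{0,\,t-N+b\}\le j\le\min\{b,t\}.$$
By Vandermonde's identity, there is an $\ell=\ell_j$ such that
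$$\binom{b-j}{\ell}\binom{N-b-(t-j)}{k-\ell}\ge\frac1{b+1}\binom{N-t}k>0. \tag{6}$$

Choose a family $\mathcal F_j$ of $\ell$-subsets of $\Gamma$ such that every $j$-subset of $\Gamma$ is disjoint from some member. We do this greedily. By averaging, each new member can handle a $1/Q(b,\ell,j)$ fraction of the remaining $j$-subsets. There are fewer than $e^b$ of these initially, so
$$|\mathcal F_j|\le\lceil b\,Q(b,\ell,j)\rceil\le(b+1)Q(b,\ell,j).$$

For each $j$ and each $F\in\mathcal F_j$, join the root by an edge labeled $F$ to a copy of $\mathcal T(U\setminus\Gamma,k-\ell_j,t-j)$. These parameters are valid because the left side of (6) is positive. Each leaf represents the union of the labels on its path, which has size $k$. Our list consists of the leaves of $\mathcal T([M],k,t)$.

**Its size.** From (6) and $\binom b\ell\binom{N-b}{k-\ell}\le\binom Nk$, we get
$$Q(b,\ell,j)\,Q(N-b,k-\ell,t-j)\le(b+1)\,Q(N,k,t).$$
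There are at most $b+1$ values of $j$, so
$$\sum_j|\mathcal F_j|\,Q(N-b,k-\ell_j,t-j)\le(B+1)^3Q(N,k,t).$$
Induction on the depth gives the stated number of leaves.

**The game value.** For a set $A$ of leaves, let $V_A$ be $\infty$ on leaves in $A$ and $0$ on the others. At an internal node $w$ with group $\Gamma$, let
$$V_A(w)=\min_{T\subseteq\Gamma}\Big(|T|+\max\{V_A(w'):w'\text{ is a child whose edge label avoids }T\}\Big), \tag{7}$$
where the maximum of the empty set is $0$. Put $\rho(A)=\min\{V_A(\text{root}),t+1\}$.

**Property 1.** Clearly $V_\emptyset=0$. Let $A$ contain all leaves. We show by induction that the root of $\mathcal T(U,k,t)$ has value at least $t+1$.

If $k=0$, every label is empty, so the value is $\infty$. This includes the case $N=0$. Otherwise, consider $T\subseteq\Gamma$ in (7), where we may assume $|T|\le t$. The integer $j=\max\{|T|,t-N+b\}$ lies in the allowed range, and some label in $\mathcal F_j$ avoids $T$.

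- If $j=|T|$, the corresponding child has value at least $t-j+1$, so the total is at least $t+1$.
- If $j>|T|$, then $t-j=N-b$. This forces $k-\ell_j=0$, so the child has value $\infty$.

**Property 2.** Suppose every member of $A\triangle A'$ contains $i$. All nodes at a given depth use the same group, so $i$ belongs to the group of exactly one depth. Let $w$ be a node at that depth. Below a child whose label omits $i$, no leaf contains $i$, so $V_A$ and $V_{A'}$ agree at that child. Replacing $T$ by $T\cup\{i\}$ in (7) gives $V_{A'}(w)\le V_A(w)+1$. If this inequality holds at all children of a node, then (7) gives it at the node. It therefore reaches the root. The reverse inequality is symmetric.

**Property 3.** Every node has at most $(B+1)2^B$ children. Finding its greedy families and evaluating (7) each take $\operatorname{poly}(M)2^{O(B)}$ operations. There are at most $M+1$ nodes per leaf, and adding a leaf to $A$ changes values only along its path. ∎

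We now prove the theorem. We may assume $\lambda_0\ge1/2$.

**Parameters.** For a large real number $u\le v$, to be chosen below, set
$$\epsilon=u^{-1/4},\qquad P=\lceil\epsilon/\lambda\rceil,\qquad\lambda_1=P\lambda,$$
$$M=\lceil u^{3/2}\rceil,\qquad B=\lceil\sqrt M\rceil,\qquad k=\lceil(1+\epsilon)\lambda_1M\rceil,\qquad t=\Big\lfloor\frac u{P\kappa}\Big\rfloor.$$
Either $P=1$, or $\lambda_1<2\epsilon$. For large $u$, both cases give $\epsilon\le\lambda_1\le\lambda_0$, and so $P\le1/\lambda$.

Since $P\kappa\ge\lambda_1\ge\epsilon$, we have $t\le u^{5/4}\le\epsilon M$. Since $\epsilon\lambda_1M\ge1$, we have $k\le(1+2\epsilon)\lambda_1M$. Hence, for large $u$,
$$\frac k{M-t}\le(1+O(\epsilon))\lambda_1\le\frac{1+\lambda_0}2.$$
In particular $k+t\le M$, and Lemma A.2 applies.

Let $\psi(y)=-\ln(1-y)$. If $P=1$, then $\psi(\lambda_1)=P\kappa$. Otherwise $\psi(\lambda_1)\le\lambda_1/(1-2\epsilon)\le(1+O(\epsilon))P\kappa$. Since $\psi'$ is bounded on $[0,(1+\lambda_0)/2]$,
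$$\ln Q(M,k,t)=\sum_{i=0}^{t-1}\psi\Big(\frac k{M-i}\Big)\le t\big(\psi(\lambda_1)+O(\epsilon\lambda_1)\big)\le(1+O(\epsilon))\,u. \tag{8}$$

**Masks.** Split the features into $PM$ blocks, each of size at least $\lfloor n/(PM)\rfloor$. Group the blocks into $P$ parts of $M$ blocks. In each part, take the list of Lemma A.2 under each of the $M$ cyclic shifts of the blocks. This gives $PM$ trees, whose leaves form our list of masks. By (8), its length is at most
$$PM(B+1)^{3\lceil M/B\rceil}Q(M,k,t)\le\lambda^{-1}\exp(u+Cu^{3/4}\ln u)$$
for a constant $C$. Choosing $u=v-Cv^{3/4}\ln v$ makes this at most $q$.

The shifts ensure that each feature is kept with probability $k/(PM)=\lambda(1+O(\epsilon))$. For large $v$, we have $2PM/\epsilon\le4u^{7/4}/\lambda\le n$. Each mask therefore has size at least
$$k\Big\lfloor\frac n{PM}\Big\rfloor\ge(1+\epsilon)\lambda(n-PM)\ge(1+\epsilon)(1-\epsilon/2)\lambda n\ge\lambda n.$$
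This proves part 1.

**Aggregation.** Given a set $A$ of masks, apply $\rho$ in each tree to the leaves whose masks lie in $A$. Let $\Phi(A)$ be the sum of these $PM$ values, divided by $PM(t+1)$. Then $\Phi$ is $0$ on the empty set and $1$ on the whole support. Every mask in the support has probability at least $1/q$, so condition (a) of Lemma A.1 holds with $K=q$.

A feature occurs only in the $M$ trees of its own part. Hence condition (b) holds with
$$L=\frac1{P(t+1)}<\frac\kappa u.$$
Lemma A.1 now gives part 2.

To compute (4), sort the leaves by decreasing $h(x\odot s)$ and add them to $A$ one at a time. The integral is the sum of the successive values of $\Phi$, each multiplied by the drop to the next value of $h$, or to $0$ after the last leaf. Each update costs $\operatorname{poly}(M)2^{O(B)}=e^{O(v^{3/4})}$ operations, as does the construction of each leaf. This proves part 3. ∎

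### A.4 Proof of Theorem 4.2

Let $\delta=1-\Delta$. Condition (5) says that
$$p^{r_{\rm inc}}>\delta,\qquad p^{r_{\rm dec}}>\delta,\qquad p^R>\frac\delta{2-\delta}. \tag{9}$$

**Sufficiency.** For classes $a\ne b$, define
$$e_{ab}(z)=1-\mu_a(z)+\mu_b(z),\qquad e_a(z)=\max_{b\ne a}e_{ab}(z).$$
Then $\mu(z)$ predicts $a$ with gap at least $\Delta$ exactly when $e_a(z)\le\delta$. Since $e_{ab}+e_{ba}=2$, we have $e_a+e_b\ge2$ for distinct classes.

The quantity $e_{ab}(z)$ is the expectation of a nonnegative function of $z\odot s$. Conditioned on $s\cap T=\emptyset$, the vector $z\odot s$ has the unconditioned law of $z_{-T}\odot s$. Therefore
$$e_a(z_{-T})\le p^{-|T|}e_a(z). \tag{10}$$

Call class $a$ *admissible* at $z$ if at least one of the following holds:

- (I) $e_a(z_{-T})\le\delta$ for some $|T|\le r_{\rm inc}$;
- (D) $e_a(z)\le\delta p^{-r_{\rm dec}}$.

Suppose distinct classes $a$ and $b$ are both admissible. We apply $e_a+e_b\ge2$ at a suitable point, together with (10).

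- If both satisfy (I), with sets $T$ and $T'$, the point $z_{-(T\cup T')}$ gives $2\le2\delta p^{-r_{\rm inc}}$.
- If both satisfy (D), the point $z$ gives $2\le2\delta p^{-r_{\rm dec}}$.
- If $a$ satisfies (I) with $T$ and $b$ satisfies (D), the point $z_{-T}$ gives $2\le\delta+\delta p^{-R}$.

Each case contradicts (9). Let $f$ predict the admissible class when there is one, and follow $\mu$ otherwise. If $e_a(z)\le\delta$, then (I) covers all the additions to $z$ in Definition 4.1. By (10), condition (D) covers all the removals. Thus $f$ holds $a$ at $z$.

**Necessity.** For $y:\mathcal X\to[-1,1]$, consider $h=(\frac{1+y}2,\frac{1-y}2,0,\dots,0)$, and write $\bar y(z)=\mathbb E\,y(z\odot s)$. The classifier must hold class 1 where $\bar y\ge\Delta$, and class 2 where $\bar y\le-\Delta$.

Suppose $p^r\le\delta$ for some $r\in\{r_{\rm inc},r_{\rm dec}\}$. Take disjoint sets $T,T'$ of size $r$, and let
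$$y(z)=\mathbb I[\operatorname{supp}z\cap T\ne\emptyset]-\mathbb I[\operatorname{supp}z\cap T'\ne\emptyset].$$
Then $\bar y(\mathbf 1_{-T'})=1-p^r\ge\Delta$, and likewise $\bar y(\mathbf 1_{-T})\le-\Delta$. If $r=r_{\rm inc}$, both classes are forced at $\mathbf 1$. If $r=r_{\rm dec}$, both are forced at $\mathbf 1_{-(T\cup T')}$.

Suppose instead that $p^R\le\delta/(2-\delta)$. Take $|T|=R$, and let $y(z)=\Delta$ if $z$ vanishes on $T$ and $y(z)=-1$ otherwise. Then
$$\bar y(\mathbf 1_{-T})=\Delta,\qquad\bar y(\mathbf 1)=p^R(1+\Delta)-1\le-\Delta.$$
For $T'\subseteq T$ of size $r_{\rm dec}$, both classes are forced at $\mathbf 1_{-T'}$. ∎

### A.5 Proof of Theorem 4.3

Write $r=r_{\rm inc}$.

**The classifier.** Given an input $w$, let $\mathcal C_T=\mathcal Q_r(w_{-T})$ for each $|T|\le r$. Any two of these sets intersect, because
$$w\odot\pi(\operatorname{supp}w_{-(T\cup T')})\in\mathcal C_T\cap\mathcal C_{T'}. \tag{11}$$

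Encode the classes by $\lceil\log_2m\rceil$ bits. We compute each bit of the output separately. The *color* of a point is the corresponding bit of the prediction of $h$ there. Start with two collections $\mathcal A_0$ and $\mathcal A_1$, each containing all sets $T$ with $|T|\le r$. While both are nonempty, repeat the following steps.

1. For each point $y\in\bigcup_T\mathcal C_T$ and each $c\in\{0,1\}$, let $u_c(y)$ be the fraction of $T\in\mathcal A_c$ with $y\in\mathcal C_T$.
2. Query a point $y$ that maximizes $\min\{u_0(y),u_1(y)\}$, breaking ties in a fixed way.
3. If $y$ has color $c$, remove from $\mathcal A_{1-c}$ every $T$ with $y\in\mathcal C_T$.

By (11), each round removes at least one set. Only one collection changes in a round, so exactly one is nonempty at the end. Its index is the output bit. If the resulting bits encode no class, $f$ predicts class 1.

**Part 1.** Suppose $h$ predicts $a$ on all of some $\mathcal C_T$. For each bit, this $T$ is never removed from the collection indexed by that bit of $a$. Hence $f(w)$ predicts $a$.

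Now let $z$ pass with class $a$. If $w_{-T}=z$ with $|T|\le r$, then $\mathcal C_T=\mathcal Q_r(z)\subseteq\mathcal Q_R(z)$. If $w=z_{-T'}$ with $|T'|\le r_{\rm dec}$, then $\mathcal C_\emptyset=\mathcal Q_r(z_{-T'})\subseteq\mathcal Q_R(z)$. In both cases $f(w)$ predicts $a$.

**Part 2.** Fix a point $w$ with support $S$. The terms of the seed contained in $S$ form an independent sequence, in which each element of $S$ is kept independently with probability $\lambda$. The mask $\pi(S\setminus T)$ is the first of these terms that avoids $T$. For $|T|\le R$, it lies beyond the first $q$ terms with probability at most
$$(1-p^R)^q\le\eta/N^2.$$
Take a union bound over these sets $T$ and over the at most $N$ points $w=z_{-T'}$ with $|T'|\le r$. With probability at least $1-\eta$, each $\mathcal Q_R(w)$ comes from the first $q$ terms of its sequence. On this event $|\mathcal Q_R(z)|\le q$, and every set $\mathcal C_T$ used to compute $f(z)$ has size at most $q$.

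Consider one round of that computation. By (11), $\sum_yu_0(y)u_1(y)\ge1$, since this sum is the average of $|\mathcal C_T\cap\mathcal C_{T'}|$ over $\mathcal A_0\times\mathcal A_1$. Also $\sum_y(u_0(y)+u_1(y))\le2q$. Since $u_0u_1\le\min\{u_0,u_1\}(u_0+u_1)$, the queried point satisfies
$$\min\{u_0(y),u_1(y)\}\ge\frac1{2q}.$$
Each round therefore multiplies $|\mathcal A_0||\mathcal A_1|$ by at most $1-1/(2q)$. This product is initially at most $N^2$, and is at least $1$ while the loop runs. So each bit takes at most $4q\ln N+1$ queries.

**Part 3.** Apply to $z$ each of the first $q$ terms of the seed contained in $\operatorname{supp}z$. Each resulting point has the law of $z\odot s$ with $s\sim\mathcal B^n(\lambda)$. With probability at least $1-q\varepsilon$, the classifier $h$ predicts $a$ at all of them. On the event of part 2, they include all of $\mathcal Q_R(z)$. ∎

### A.6 Proof of Theorem 4.4

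We first show that any $q$ masks of size at least $\lambda n$ are all met by a set of at most $\tau$ features. By averaging, some feature belongs to at least a $\lambda$ fraction of the masks not yet met. After $\lceil\kappa^{-1}\ln\max\{\lambda q,1\}\rceil$ such choices, at most $1/\lambda$ masks remain. One feature from each of these completes the set.

*Part 1.* Run the procedure on $\mathbf 1$, answering $0$ to every query. Let $T$ meet all the queried masks, with $1\le|T|\le\tau$. Define $h(z)=1$ if $z$ vanishes on $T$, and $h(z)=0$ otherwise. This $h$ agrees with the answers given, so the score at $\mathbf 1$ is $0$. On the input $\mathbf 1_{-T}$, every possible query returns $1$, so the score is $1$. The Lipschitz constant is at least $1/|T|\ge1/\tau$.

*Part 2.* Use the same construction with two classes in place of the values $0$ and $1$. The procedure certifies one class at $\mathbf 1$ and the other at $\mathbf 1_{-T}$. If $R\ge|T|$, choose $T'\subseteq T$ with $|T'|\le r_{\rm dec}$ and $|T\setminus T'|\le r_{\rm inc}$. The two certificates then force different predictions at $\mathbf 1_{-T'}$. Hence $R<|T|\le\tau$. ∎
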